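# Follower Agnostic Equilibrium Selection in Routing Games: A One-or-All Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which outcomes a leader can bring about when the followers have a continuum of equilibria and adapt by rules that the leader does not know. The setting is a routing game with any number of populations, all paying the same edge tolls. We consider analytic learning rules that treat routes symmetrically, favor cheaper routes, and never abandon a route in finite time. These rules fall into two classes. Score-based rules, such as mirror descent, let the leader reach at most one equilibrium per toll vector. Every other rule, including softmax policy gradient, gives the leader full control: tolls move all such populations from any interior route splits to any others. This requires only that each population's routes be affinely independent and that each pair of populations avoid a single ratio of learning rates. We give a follower-agnostic algorithm that reaches any target, including a globally optimal optimistic Stackelberg equilibrium, to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds. We also identify the profiles that can be approached under projected gradient followers on parallel links.

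## 1 INTRODUCTION

In a Stackelberg game, a leader chooses a strategy $x$ and the followers respond with an equilibrium from a set $S(x)$. The *optimistic* problem of a leader with cost $f$ is
$$\min_{x,y}\ f(x,y)\qquad\text{s.t.}\quad y\in S(x).\tag{SG}$$
Maheshwari, Cheng, Sastry, Ratliff and Mazumdar [MCS+24] study (SG) for a *follower-agnostic* leader, who only sees how the followers adapt to its strategies. They assume that $S(x)$ is a single point and leave the relaxation of this assumption open.

The assumption generally fails in their motivating application, road pricing. Tolls determine the equilibrium load on each edge, but not which travelers make up that load. A planner who wants trucks off a residential street cares about this distinction. Problem (SG) lets the planner choose $y$, although its only instrument is a toll that everyone pays. This leads to our question:

> *For which learning rules can a leader choose the followers' equilibrium, using only anonymous tolls and without knowing the rules?*

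We answer it with a classification (Theorem 1). Call a rule *score-based* if, to first order, the route split is a function of the accumulated route costs. Within the class of Assumption 1, this is the only way to resist steering. All other populations can be placed anywhere, simultaneously, from every initial state. For example, two tolls on three parallel roads control any number of policy-gradient populations with distinct learning rates.

We then show that the leader needs no model of the rules (Theorem 2). Projected gradient descent, the rule simulated in [MCS+24], lies outside our class because it abandons routes. On parallel links it behaves in a third way, which we describe exactly (Theorem 3).

### 1.1 Related works

**Non-unique follower equilibria.** Cianchi, Sanjab and Grammatico [CSG26] extend [MCS+24] to monotone games. They give the leader a second instrument, a strongly convex term added to the followers' objectives. In [MSKH26] the optimizer itself selects the lower-level solution. We use neither device. That warm starts make the selected solution depend on history is known [AM22, VLP+22].

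**Steering learners.** The works [CSL+24, HTS+24] steer learners with player-specific incentives, and [ZDD26] studies controllability of follow-the-regularized-leader dynamics. Our rules are modeled on the Riemannian game dynamics of [MS18]. The link between commuting vector fields and mirror descent appears in [LWLA22], and selection of a single route flow by cumulative logit dynamics appears in [LWF+24]. The score-based half of our classification follows these ideas. The other half is our main contribution.

**Geometric control.** Moving along Lie brackets by running loops is classical, and model-free versions appear in [Sut20, GZ20]. These methods assume a rank condition. For many systems driven by one input, that condition is known for generic vector fields [ABS16, AS20] and for particular families, such as spins with different gains [LK06]. A genericity theorem does not decide the question for any given learning rule. We prove the condition for every rule in our class that is not score-based. The proof uses the leading-term technique from the Lie–Cartan theory of transitive Lie algebras [SS65] and a commutator argument of Goursat type.

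## 2 PROBLEM FORMULATION

Write $\Sigma_m$ for the open probability simplex in $\mathbb R^m$. Let $T_m=\{a\in\mathbb R^m:\sum_r a_r=0\}$, and let $\Pi$ be the orthogonal projection onto $T_m$.

A network has edge set $\mathcal E$ and continuous, strictly increasing latencies $\ell=(\ell_e)$. Population $i$ has demand $D_i>0$ and $m_i\ge2$ routes, with edge–route incidence matrix $\Delta_i$. Its split is $p_i\in\Sigma_{m_i}$ and its flow is $y_i=D_ip_i$. The edge loads are $w=\sum_i\Delta_iy_i$. As in [MCS+24], tolls $x\in\mathbb R^{\mathcal E}$ may be negative.

The set $S(x)$ of Wardrop equilibria is convex, and all its points have the same edge loads. Put $A_i=\Pi\Delta_i^\top$. An interior profile lies in $S(x)$ exactly when $A_i(\ell(w)+x)=0$ for all $i$.

In round $t$ the leader observes the splits and travel times and posts a toll $x_t$. Each population then updates by its own rule $H^i:\Sigma_{m_i}\times T_{m_i}\to\Sigma_{m_i}$, with learning rate $\gamma_i>0$:
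$$p_i^{t+1}=H^i\big(p_i^t,\ \gamma_iA_i(\ell(w^t)+x_t)\big).\tag{LL}$$
The *response fields* of a rule $H$ are $V_a(p)=\partial_cH(p,0)\,a$, for $a\in T_m$.

**Assumption 1.** Each rule is smooth and satisfies $H(p,0)=p$. Moreover:

1. The fields $V_a$ are real analytic.
2. $V_{\pi a}(\pi p)=\pi V_a(p)$ for every permutation $\pi$ of the routes.
3. $\langle a,V_a(p)\rangle<0$ for $a\ne0$.
4. For every $p$ and $L$, the solutions of $\dot p=V_{c(t)}(p)$ that start at $p$ and have $\int\|c\|\,dt\le L$ stay in one compact subset of $\Sigma_m$.

By item 3, the map $a\mapsto V_a(p)$ is invertible on $T_m$. Item 4 holds whenever $|V_a(p)_r|\le Cp_r\|a\|$.

**Definition.** A rule is *score-based* if there is a diffeomorphism $\xi:\Sigma_m\to T_m$ with
$$\xi(H(p,c))=\xi(p)-c+O(\|c\|^2).$$
It is *exactly* score-based if the error term vanishes.

The two notions coincide when $H(\cdot,c)$ is the time-one flow of $V_c$. If the matrices $a\mapsto V_a(p)$ are symmetric, then $D\xi$ is symmetric and positive definite. In that case $\xi$ is the gradient of a convex function, and the exact rule is mirror descent.

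Let $F$ be the set of populations whose rules are not score-based.

**Assumption 2.** For $i\in F$, the columns of $\Delta_i$ are affinely independent. Equivalently, $A_i$ maps onto $T_{m_i}$.

Routes of different populations may overlap arbitrarily or coincide.

## 3 MOTIVATING EXAMPLE: POLICY GRADIENT TRAVELERS

Let $N$ populations share three parallel roads. When $S(x)$ contains an interior profile, it has dimension $2N-2$. The leader has only two effective instruments, the toll differences.

Write $p=\operatorname{softmax}(\vartheta)$ and $J=\operatorname{diag}(p)-pp^\top$. The following rules satisfy Assumption 1.

| Rule | Update of $\vartheta$ | $V_a$ |
|---|---|---|
| Multiplicative weights | $\vartheta-c$ | $-Ja$ |
| Policy gradient | $\vartheta-Jc$ | $-J^2a$ |
| Damped natural gradient, $\lambda>0$ | $\vartheta-(J+\lambda I)^{-1}Jc$ | $-J(J+\lambda I)^{-1}Ja$ |

The first rule is exactly score-based, with $\xi=\Pi\log p$.

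The second is not score-based for any $m\ge3$. Let $g(p)$ be the geometric mean of the entries of $p$, and let $\zeta=\Pi\big((g/p_r)_r\big)$. Differentiating along $V_a$ gives $V_a\zeta=g\,a$. Therefore
$$[V_a,V_b]\zeta=(V_ag)\,b-(V_bg)\,a,$$
which is not identically zero. The fields of a score-based rule commute.

The third is not score-based either. Its score would have derivative $J^{-1}+\lambda J^{-2}$ on $T_m$. Subtracting $\Pi\log p$ and dividing by $\lambda$ would then give a score for the second rule.

Suppose all populations use the same rule, with distinct rates. We will show that the leader can reach at most one point of $S(x)$ under the first rule. Under the other two it can reach every interior point, however small $\lambda$ is.

## 4 ALGORITHM AND ANALYSIS

We first describe the algorithm. We then classify the reachable profiles, prove convergence, and treat projected gradient followers.

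### 4.1 Algorithmic structure

**Leader's strategy update.** Fix $\bar u\in\mathbb R^{\mathcal E}$ with $A_i\bar u=0$ for all $i$. One may take $\bar u=0$, or the tolled edge costs at an interior equilibrium. The leader chooses a perturbation $u_t$ and posts
$$x_t=\bar u-\ell(w^t)+u_t.\tag{UL}$$
Every toll sequence can be written in this way, and (LL) becomes $p_i\leftarrow H^i(p_i,\gamma_iA_iu_t)$.

Let $U$ be the sum of the perturbations so far. The *state* is
$$z=(U,(p_i)_{i\in F})\in\Omega:=\mathbb R^{\mathcal E}\times\prod_{i\in F}\Sigma_{m_i}.$$
One round maps $z$ to $z+Y_u(z)+O(\|u\|^2)$, where
$$Y_u(z)=\big(u,\ (\gamma_iV^i_{A_iu}(p_i))_{i\in F}\big).$$
Write $Y_e$ when $u$ is the unit vector of edge $e$. For a word $I=(e_1,\dots,e_j)$ in the edges, put $Y_I=[Y_{e_1},[Y_{e_2},\dots,Y_{e_j}]]$. Given an integer $r$, let $B(z)$ be the matrix with columns $Y_I(z)$, $1\le|I|\le r$.

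**Toll loops.** A *schedule* is a list of pairs (edge, amount). Its inverse reverses the order and negates the amounts. Define recursively
$$\Gamma_{(e)}(t)=(e,t),\qquad \Gamma_{(e,I)}(t,t')=(e,t),\ \Gamma_I(t'),\ (e,-t),\ \Gamma_I(t')^{-1}.$$
Fix $\delta\in(0,1)$ and $n=\lceil\delta^{-r-1}\rceil$. The leader plays a pair $(e,t)$ by perturbing edge $e$ by $t/n$ for $n$ rounds. For $\theta=(\theta_I)_{|I|\le r}$, the routine $\mathrm{Loop}(\theta)$ plays the schedules $\Gamma_I(\theta_I\delta^{r-|I|+1},\delta,\dots,\delta)$ in a fixed order.

**Algorithm.** The leader measures what each loop does, walks toward the target, and then cancels the remaining error by integral feedback.

> **Algorithm 1: Follower Agnostic Equilibrium Selection**
>
> **Input:** target $z^*$, accuracy $\epsilon$, parameters $r,\delta$. Set $\varrho=\delta^{r+1/2}$.
>
> 1. For each word $I$, let $\mathbf e_I$ be the corresponding unit vector. Run $\mathrm{Loop}(\mathbf e_I)$, record $\delta^{-r}$ times the change in $z$ as column $I$ of $\hat B$, and run $\mathrm{Loop}(-\mathbf e_I)$. Define $\mathrm{Move}(q)=\mathrm{Loop}(\delta^{-r}\hat B^\dagger q)$.
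> 2. If $\|z^*-z\|>\varrho$, run $\mathrm{Move}\big(\varrho(z^*-z)/\|z^*-z\|\big)$ and return to line 1.
> 3. Set $b=0$. While $\|z^*-z\|>\epsilon$: set $q=z^*-z-b$, run $\mathrm{Move}(q)$, and set $b=(\text{change in }z)-q$.
> 4. Use $u_t=0$ from then on, which freezes the state.

The algorithm uses neither the rules, nor the rates, nor the matrices $\Delta_i$.

### 4.2 Classification of reachable profiles

**Theorem 1.** *Let Assumptions 1 and 2 hold. For each pair $i\neq j$ in $F$ there is at most one "resonant" value of $\gamma_i/\gamma_j$, determined by their rules and routes. If the two populations have the same rule and routes, this value is $1$.*

*Suppose no pair is resonant. Then any state in $\Omega$ can be moved to any other by a finite sequence of tolls. Consequently, if the populations outside $F$ are exactly score-based, the set of profiles reachable from $p^0$ is*
$$\Big\{p\in\prod_i\Sigma_{m_i}:\ \exists\,U\in\mathbb R^{\mathcal E}\ \text{with}\ \ \xi_i(p_i)=\xi_i(p_i^0)-\gamma_iA_iU\ \ \text{for all } i\notin F\Big\}.\tag{1}$$

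Thus the score-based populations have at most $|\mathcal E|$ degrees of freedom between them, and every other population is unconstrained. Taking $U=0$, the leader can rearrange the populations in $F$ at will and return the rest to where they began. Some restriction on the rates is unavoidable, since identical populations that start together stay together.

**Corollary 1 (one or all).** *Let Assumptions 1 and 2 hold, with no resonant pair. Fix a toll $x$ and an initial profile.*

*(a) If every population is exactly score-based, at most one point of $S(x)$ is reachable.*

*(b) If no population is score-based, every interior point of $S(x)$ is reachable. If the initial profile lies in $S(x)$, this can be done with all tolls arbitrarily close to $x$ and all loads arbitrarily close to the equilibrium loads.*

*Proof.* For (a), let $p,p'$ be reachable equilibria, with vectors $U,U'$ in (1). Their loads $w,w'$ agree, so
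$$\sum_i\frac{D_i}{\gamma_i}\langle\xi_i(p_i)-\xi_i(p_i'),\,p_i-p_i'\rangle=-\langle U-U',\,w-w'\rangle=0.$$
Since $D\xi_i\,V^i_a=-a$, Assumption 1(3) makes each $\xi_i$ strictly monotone. Hence $p=p'$.

The first claim of (b) is Theorem 1. For the second, take $\bar u=\ell(w^0)+x$. The segment between two equilibria has constant loads. Theorem 2 below keeps the profile arbitrarily close to this segment, with $u_t$ arbitrarily small. Now use (UL). ∎

**Remark 1.** Neither symmetry nor Assumption 2 can be dropped. Take time-one flows as rules. Multiplicative weights with a nonconstant learning rate depending only on $p_1/p_2$ is not score-based when $m\ge3$. Yet a function of $p_1/p_2$ records the accumulated difference $c_1-c_2$, so two such populations on the same routes cannot be steered independently. For policy gradient, the vector $\zeta$ of Section 3 moves only along the range of $A_i$.

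**Proof of Theorem 1.** Let $\mathfrak g_i$ be the Lie algebra generated by the response fields of population $i$, and let $\mathfrak G$ be the one generated by the fields $Y_u$. Resonance is defined just before Lemma 4, which gives the first two claims. We will prove the rank condition
$$\{X(z):X\in\mathfrak G\}=T_z\Omega\qquad\text{for all }z\in\Omega.\tag{2}$$
The proof of Theorem 2 uses only (2), and it shows that every state can then be reached exactly. Formula (1) follows because an exact score changes by $-\gamma_iA_iu_t$ in round $t$.

The idea is that a failure of (2) ties the populations together by an invariant relation. We show that a minimal relation involves only two populations and forces them to be resonant.

Treat $U$ as one more factor, with index $0$ and with the abelian algebra $\mathfrak g_0$ of constant fields. Each $X\in\mathfrak G$ is a tuple $(X_i)$ of fields on the separate factors. By Assumption 2, the map $X\mapsto X_i$ is onto $\mathfrak g_i$.

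Suppose (2) fails. Discard factors until it fails for the remaining family but holds for every proper subfamily. At least two factors remain. Let $z=(z_i)$ be a point where it fails, and let $O$ be its orbit under the flows of the $Y_u$. By Fact 1, $O$ is an immersed submanifold of positive codimension whose tangent spaces are the values of $\mathfrak G$. Minimality gives two properties at every point of $O$:

- **(M1)** The projection of $O$ that forgets any one factor is a submersion.
- **(M2)** A nonzero covector $\eta=(\eta_i)$ annihilating the tangent space of $O$ has $\eta_i\ne0$ for every $i$.

***Case 1: every remaining $\mathfrak g_i$ is finite dimensional.*** Among the remaining indices other than $0$, let $N$ have the algebra of largest dimension. For $i\ne N$ define the ideal
$$\mathfrak a_i=\{X_N:X\in\mathfrak G,\ X_i=0\}\subseteq\mathfrak g_N.$$
Each $\mathfrak a_i$ is nonzero. For $i=0$, it contains $[\mathfrak g_N,\mathfrak g_N]$, which is nonzero by Lemma 1. For $i\ne0$, if $\mathfrak a_i=0$ then $X_i\mapsto X_N$ is a well-defined surjective homomorphism. By the choice of $N$ it is an isomorphism, so the pair is resonant, contrary to hypothesis.

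By Lemma 3, the iterated bracket of all the ideals $\mathfrak a_i$ is a nonzero ideal of $\mathfrak g_N$. Each of its elements is the $N$th component of some $X\in\mathfrak G$ whose other components all vanish. By Lemma 2(a), these elements span the tangent space at $z_N$. So every covector annihilating $T_zO$ has $\eta_N=0$, which contradicts (M2).

***Case 2: some remaining algebra $\mathfrak g_N$ is infinite dimensional.***

*Step 1. If $\mathfrak g_i$ is infinite dimensional, no nonzero tangent vector of $O$ is supported on factor $i$ alone.*

Suppose $v$ is such a vector, at a point $z$ of $O$. By (M1) there is a curve $z(s)$ in $O$, with initial velocity $v$, along which only factor $i$ moves. Choose a smooth nonzero covector $\eta(s)$ annihilating $T_{z(s)}O$. For every $X\in\mathfrak G$,
$$\langle\eta_i(s),X_i(z_i(s))\rangle=-\sum_{l\ne i}\langle\eta_l(s),X_l(z_l)\rangle.$$
As $X$ varies, the right side stays in a finite-dimensional space of functions of $s$. On the other hand, $\eta_i(0)$ is nonzero by (M2), and it annihilates $v$. By Lemma 2(b), the left side can be made to vanish to exactly any prescribed order $j\geq1$ at $s=0$. Functions with different orders of vanishing are linearly independent, a contradiction.

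*Step 2. The orbit is locally a graph with invertible partial derivatives.*

By Step 1 and (M1), $O$ is locally a graph $z_N=\Phi((z_i)_{i\ne N})$. Every $X\in\mathfrak G$ is tangent to it, so
$$X_N\circ\Phi=\sum_{i\ne N}\partial_i\Phi\;X_i.\tag{3}$$
The covectors annihilating the graph have components $\eta_i=-\eta_N\,\partial_i\Phi$. By (M2), each $\partial_i\Phi$ is therefore onto.

Suppose some $\mathfrak g_i$ is finite dimensional. The conditions $X_i\equiv0$ and $X_l(z_l)=0$ for $l\ne i,N$ define a subspace of finite codimension in $\mathfrak G$. For $X$ in this subspace, vary only the $i$th argument in (3). This shows that $X_N$ vanishes on an open set, and hence everywhere. So $\mathfrak g_N$ is finite dimensional, a contradiction.

Thus all remaining algebras are infinite dimensional. In particular, factor $0$ is absent. Step 1 now shows that every $\partial_i\Phi$ is also injective.

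*Step 3. Conclusion.*

If two factors remain, Step 2 applies at every point of $O$ and shows that the pair is resonant. So there are two further indices besides $N$, which we call $1$ and $2$.

Restrict to those $X\in\mathfrak G$ with $X_l(z_l)=0$ for all $l\ne1$ and with $DX_2(z_2)=0$. They form a subspace of finite codimension. Given a vector $v$, let $\Phi_s$ be $\Phi$ as a function of its first argument, with the second argument set to $z_2+sv$ and the others fixed. Each $\Phi_s$ is a local diffeomorphism, and (3) gives
$$\Phi_s^*X_N=X_1+O(s^2).$$
Differentiating at $s=0$ yields $[W_v,X_N]=0$ near $z_N$, where $W_v=(\partial_s\Phi_s|_{s=0})\circ\Phi_0^{-1}$. The vectors $W_v(z_N)=\partial_2\Phi\,v$ span the tangent space, and $X_N(z_N)=0$. By Fact 2, $X_N\equiv0$. So $\mathfrak g_N$ is again finite dimensional, a contradiction. This proves (2). ∎

The lemmas used above are stated next and proved in Appendix B. In the first three, $\mathfrak g$ is the algebra generated by the response fields of one rule satisfying Assumption 1.

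**Lemma 1.** *The rule is score-based if and only if $\mathfrak g$ is abelian. In particular, a rule that is not score-based has $m\ge3$.*

**Lemma 2.** *Suppose $\mathfrak g$ is not abelian, and let $p\in\Sigma_m$.*

*(a) The values at $p$ of any nonzero ideal of $\mathfrak g$ span $T_m$.*

*(b) Suppose also that $\dim\mathfrak g=\infty$. Let $v\neq0$ be a vector and $\eta\ne0$ a covector with $\langle\eta,v\rangle=0$. For every $j\ge1$, some $X\in\mathfrak g$ has a Taylor series at $p$ that begins with a term $P$ of degree $j$ satisfying $\langle\eta,P(v)\rangle\ne0$.*

**Lemma 3.** *If $\mathfrak g$ is finite dimensional and not abelian, then $[\mathfrak a,\mathfrak b]\ne0$ for all nonzero ideals $\mathfrak a,\mathfrak b$.*

For $i\ne j$ in $F$ and $t>0$, consider the fields $(tV^i_{A_iu},V^j_{A_ju})$ on $\Sigma_{m_i}\times\Sigma_{m_j}$. Call the ratio $t$ *resonant* in either of two cases:

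- Both $\mathfrak g_i$ and $\mathfrak g_j$ are finite dimensional, and these fields generate the graph of an isomorphism between them.
- Both are infinite dimensional, and these fields have an orbit whose two projections are local diffeomorphisms.

**Lemma 4.** *Each pair has at most one resonant ratio. If the two populations have the same rule and routes, it is $1$.*

### 4.3 Convergence to an optimistic Stackelberg equilibrium

**Theorem 2.** *Let Assumptions 1 and 2 hold, with no resonant pair. Fix an initial state $z^0$ and a target $z^*$ in $\Omega$. For every sufficiently large $r$, and then every sufficiently small $\delta$, there is a constant $C$ such that, for all $\epsilon\in(0,1]$, Algorithm 1 reaches $\|z-z^*\|\le\epsilon$ within $C\log(2/\epsilon)$ rounds.*

*Throughout, $\|u_t\|\le\delta$, and the state stays within $O(\sqrt\delta)$ of the segment $[z^0,z^*]$. When line 3 begins, there is also a single loop that reaches $z^*$ exactly.*

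Suppose no population is score-based, and let $(x^*,y^*)$ be a global solution of (SG). The leader can use Theorem 2 to bring the followers arbitrarily close to $y^*$ and then post $x^*$. If $y^*$ is on the boundary, it first replaces $y^*$ by a nearby interior target, on which $C$ then depends.

**Proof of Theorem 2.** Let $K\subset\Omega$ be a compact convex neighborhood of the segment. By (2) and compactness, for all large $r$ the matrix $B(z)$ is onto for every $z\in K$, with $\|B(z)^\dagger\|$ bounded. Fix such an $r$. Implied constants below do not depend on $\delta$ or $\epsilon$.

By Lemma 5 below, line 1 has net displacement $O(\delta^{r+1})$. If it ends at $\bar z$, then $\hat B=B(\bar z)+O(\delta)$. Hence $\hat B\hat B^\dagger=I$ and $\|\hat B^\dagger\|=O(1)$. The call $\mathrm{Move}(q)$ therefore sends $z$ to $z+q+b(z,q)$, where
$$b(z,q)=(B(z)-\hat B)\hat B^\dagger q+\delta^rR(z,\delta^{-r}\hat B^\dagger q).$$
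On the set $\|z-\bar z\|\le2\varrho$, $\|q\|\le2\varrho$, the loop parameter has norm $O(\sqrt\delta)\le1$, and
$$\|b\|=O(\delta^{r+1}),\qquad b\text{ is }O(\delta)\text{-Lipschitz in }(z,q).\tag{4}$$

Each pass through lines 1 and 2 moves the state a distance $\varrho$ toward $z^*$, up to an error $O(\delta^{r+1})$. So there are $O(1/\varrho)$ passes. Moving toward $z^*$ does not increase the distance to the segment. That distance is therefore $O(\delta^{r+1}/\varrho)=O(\sqrt\delta)$, and each loop adds an excursion of only $O(\delta)$. In particular, the state stays in $K$.

When line 3 begins, $\|z^*-\bar z\|\le\varrho$. By (4), the map $q\mapsto z^*-\bar z-b(\bar z,q)$ is a contraction of the ball of radius $2\varrho$. Its fixed point gives a loop that ends exactly at $z^*$.

Now index the iterations of line 3 by $j\geq0$. Write $b_j=b(z_j,q_j)$, $b_{-1}=0$ and $g_j=z_{j+1}-z^*$. Then
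$$g_j=b_j-b_{j-1},\qquad q_{j+1}=-g_j-b_j.$$
By induction both are $O(\delta^{r+1})$, so (4) continues to apply. For $j\ge2$,
$$z_j-z_{j-1}=g_{j-1}-g_{j-2},\qquad q_j-q_{j-1}=-(z_j-z_{j-1})-g_{j-1}.$$
The Lipschitz bound in (4) gives $\|g_j\|\le\frac14\max\{\|g_{j-1}\|,\|g_{j-2}\|\}$ for small $\delta$. Hence $\|g_j\|\le2^{-j}\varrho$. The length of a loop does not depend on $\epsilon$, which gives the round count. ∎

**Lemma 5.** *Fix $r$ and a compact set $K\subset\Omega$. For small $\delta$, $z\in K$ and $\|\theta\|\le1$, the routine $\mathrm{Loop}(\theta)$ stays within $O(\delta)$ of $z$ and ends at*
$$z+\delta^r\big(B(z)\theta+R(z,\theta)\big),$$
*where $R$ and its first derivatives are $O(\delta)$.*

### 4.4 Projected gradient followers

Consider $m\ge2$ parallel links with tolled cost vector $c$, and let $\bar\Sigma$ be the closed simplex. The followers simulated in [MCS+24] update by
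$$y_i\leftarrow\mathcal P_{D_i\bar\Sigma}(y_i-\gamma_ic),$$
where $\mathcal P$ is Euclidean projection. Their response fields commute in the interior, so small loops have no effect there. The leader can instead use the boundary.

**Theorem 3.** *Order the $N$ populations so that $M_i=D_i/\gamma_i$ is nondecreasing. Let $\mathcal Q$ be the polytope of feasible profiles with*
$$y_1/\gamma_1\le y_2/\gamma_2\le\dots\le y_N/\gamma_N\quad\text{coordinatewise}.$$
*From any initial profile, tolls can bring the followers arbitrarily close to any point of $\mathcal Q$. No toll sequence leads out of $\mathcal Q$.*

When the $M_i$ are distinct, $\mathcal Q$ has full dimension. For two links, this is the classical memory structure of a family of scalar hysteresis operators [BS96].

**Proof of Theorem 3.** Put $v_i=y_i/\gamma_i$. The update is $v_i\leftarrow(v_i-c-\tau_i\mathbf 1)_+$, where the threshold $\tau_i$ makes the total mass $M_i$. The leader can choose $c$ freely.

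If $v_i\le v_{i+1}$, then $(v_{i+1}-c-\tau_i\mathbf 1)_+$ has mass at most $M_i+(M_{i+1}-M_i)$. Hence $\tau_{i+1}\le\tau_i$, and the inequality persists. So $\mathcal Q$ is invariant. A large subsidy on one link puts everyone on that link, and this profile lies in $\mathcal Q$.

Describe points of $\mathcal Q$ by their increments $h_i=v_i-v_{i-1}\ge0$, with $v_0=0$. Let $h_i^*$ be the increments of the target. We set them in the order $i=N,\dots,1$.

At stage $i$, use costs $c=v_i-\omega$ with $\omega\in M_i\bar\Sigma$. Then $v_i$ moves to $\omega$. The populations after $i$ are translated without projection, so their increments do not change. For $i\ge2$,
$$h_i\leftarrow\omega-\mathcal P_{M_{i-1}\bar\Sigma}(\omega-h_i)=\mathcal P_{\omega-M_{i-1}\bar\Sigma}(h_i).$$
Alternate between $\omega=h_i^*+M_{i-1}\mathbf e_1$ and $\omega=h_i^*+M_{i-1}\mathbf e_2$. A point in both sets $\omega-M_{i-1}\bar\Sigma$ is at most $h_i^*$ in every coordinate and has the same mass, so it equals $h_i^*$. Alternating projections onto two intersecting compact convex sets converge to a common point [CG59]. Thus $h_i\to h_i^*$, and we end the stage once $h_i$ is close enough. At stage $1$, take $\omega=h_1^*$. ∎

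## 5 CONCLUSIONS

Whether a leader can select among the equilibria of a routing game depends on how the followers learn. Within the class studied here, exactly score-based followers leave the leader no choice. Followers that are not score-based let it choose any interior equilibrium, without knowing their rules. This removes the uniqueness assumption of [MCS+24] for these routing games and shows when the optimistic formulation (SG) is attainable.

The results have three limits. The constant in Theorem 2 depends on the game, and we do not bound its growth with the number of populations. The algorithm observes each population's route split, which is more than the edge loads. Finally, the classification does not cover affinely dependent route sets or rules with hidden internal state.

## A Technical Results

**Fact 1 (orbits and jets).** *Let $\mathfrak g$ be generated by complete analytic vector fields. Each orbit of their flows is an immersed submanifold with tangent space $\{X(p):X\in\mathfrak g\}$ at $p$* [Nag66]. *Moreover, if $\mathfrak a$ is an ideal of $\mathfrak g$, possibly $\mathfrak g$ itself, these flows carry the $j$-jets of $\mathfrak a$ at a point onto its $j$-jets at the image point.*

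For the second claim, let $\phi_t$ be the flow of a generator $V$, and let $X\in\mathfrak a$. The $j$-jet of $\phi_t^*X$ at $p$ is analytic in $t$. Its derivatives at $t=0$ are the jets of $\operatorname{ad}_V^nX\in\mathfrak a$. So it stays in the finite-dimensional space of $j$-jets of $\mathfrak a$ at $p$. Reversing time gives equality.

**Fact 2 (commuting fields).** *Let $X$ be an analytic field on a connected manifold, with $X(p)=0$. If $X$ commutes near $p$ with fields that span the tangent space at $p$, then $X\equiv0$.*

Indeed, the flows of those fields preserve the zeros of $X$, so $X$ vanishes near $p$.

**Fact 3** [Pal57]. *A finite-dimensional Lie algebra of vector fields generated by complete fields consists of complete fields. It integrates to an action of the corresponding simply connected Lie group.*

**Fact 4 (representations)** [FH91]. *Let $m\ge3$ and $T=T_m$. The representations $T$ and $\Lambda^2T$ of the symmetric group $S_m$ are absolutely irreducible, with partitions $(m-1,1)$ and $(m-2,1,1)$. The representation $\operatorname{Sym}^2T$ is the sum of the trivial one, $T$, and, for $m\ge4$, the irreducible $(m-2,2)$. In particular, $\Lambda^2T$ occurs in neither $T$ nor $\operatorname{Sym}^2T$, and $T$ occurs once in $T\otimes T$.*

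*Also, an $\mathfrak{so}(k)$-equivariant map $\Lambda^2\mathbb R^k\to\mathbb R^k$ is zero unless $k=3$, in which case it is a multiple of the cross product.*

## B Proof of Lemmas in Main Paper

Write $T=T_m$, $\Sigma=\Sigma_m$ and $k=m-1$, and let $o$ be the uniform split. By Assumption 1, the fields $V_a$ are complete and span $T$ everywhere. Their flows therefore connect any two points of $\Sigma$.

**Proof of Lemma 1.** A score satisfies $D\xi\,V_a=-a$, so the fields commute.

Conversely, if the fields commute, their flows define a transitive, locally free action of $T$ on $\Sigma$. The orbit map $a\mapsto\exp(V_{-a})(o)$ is a covering. Since $\Sigma$ is simply connected, it is a diffeomorphism, and its inverse is a score.

For $m=2$ there is only one generator, so $\mathfrak g$ is abelian. ∎

The next lemma is the source of Lemmas 2 and 3. Expand fields in Taylor series at $o$, in the coordinate $p-o\in T$. Let $\mathcal L_j$ be the space of degree-$j$ terms of those $X\in\mathfrak g$ that have no terms of lower degree. Then $\mathcal L_0=T$, and $\mathcal L_1$ is a Lie subalgebra of $\mathfrak{gl}(T)$. Taking brackets in $\mathfrak g$ gives
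$$\partial_a\mathcal L_{j+1}\subseteq\mathcal L_j\quad(a\in T),\qquad[\mathcal L_1,\mathcal L_j]\subseteq\mathcal L_j.\tag{5}$$
By Assumption 1(2), each $\mathcal L_j$ is a representation of $S_m$.

**Lemma 6.** *If $\mathfrak g$ is not abelian, then $\mathcal L_1\supseteq\mathfrak{so}(T)$.*

*Proof.* The map $a\wedge b\mapsto[V_a,V_b]$ is nonzero and $S_m$-equivariant. By analyticity, there is a lowest degree $j$ in which one of these brackets has a nonzero Taylor term. Taking that term embeds the irreducible representation $\Lambda^2T$ in $\mathcal L_j$. By Fact 4, $j\ge1$.

Suppose $\mathcal L_1\not\supseteq\mathfrak{so}(T)$. Since $\mathfrak{gl}(T)=\Lambda^2T\oplus\operatorname{Sym}^2T$, Fact 4 shows that $\mathcal L_1$ consists of symmetric matrices, and hence that $j\ge2$. The commutators of these matrices are both symmetric and skew, so they vanish. Thus $\mathcal L_1$ is diagonal in some orthonormal coordinates $s_1,\dots,s_k$. By (5), every element of $\mathcal L_j$ has a diagonal Jacobian. Therefore
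$$\mathcal L_j\subseteq\mathcal D_j:=\operatorname{span}\{s_l^{\,j}\,\partial_l:\ 1\le l\le k\}.$$

Differentiating a nonzero element of $\mathcal L_j$ a total of $j-1$ times shows that $s_l\partial_l\in\mathcal L_1$ for some $l$. So one joint eigenspace of $\mathcal L_1$ is a line. The group $S_m$ permutes the joint eigenspaces, and it does so transitively because $T$ is irreducible. Hence they are exactly the $k$ coordinate lines.

If $m=3$, this is impossible, since a rotation by $120^\circ$ cannot permute two lines.

If $m\ge4$, some transposition moves one of the lines. It acts on $T$ as a reflection, so it exchanges two lines and fixes the others pointwise. Its eigenvalue $-1$ therefore has multiplicity $1$ on $\mathcal D_j$. On $\Lambda^2T$ that multiplicity is $k-1\ge2$. This contradicts the embedding. ∎

**Proof of Lemma 2.** By Fact 1, it suffices to treat $p=o$.

(a) The values of a nonzero ideal have the same dimension at every point, so they form a nonzero subspace at $o$. This subspace is invariant under $\mathcal L_1\supseteq\mathfrak{so}(T)$. It therefore equals $T$.

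(b) By analyticity, infinitely many $\mathcal L_j$ are nonzero. By (5), all of them are.

Take $0\ne Q\in\mathcal L_{j+1}$. Suppose that $\partial_aQ(v)$ is a multiple of $v$ for all $a$ and $v$. Euler's identity gives $Q(v)=\varphi(v)v$, with $\varphi$ smooth away from $0$. Then $\partial_aQ(v)=(\partial_a\varphi)v+\varphi(v)a$. Since $k\ge2$, this forces $\varphi=0$, a contradiction.

So some $P=\partial_aQ\in\mathcal L_j$ and some orthonormal pair $(v,\eta)$ satisfy $\langle\eta,P(v)\rangle\ne0$. By (5) and Lemma 6, $\mathcal L_j$ is invariant under $SO(T)$. That group is transitive on orthonormal pairs, up to the sign of $\eta$. The claim follows for every pair. ∎

**Proof of Lemma 3.** Suppose $[\mathfrak a,\mathfrak b]=0$. By Lemma 2(a), both ideals span $T$ everywhere. By Fact 2, evaluation at $o$ is an isomorphism $\mathfrak a\to T$.

The fields in $\mathfrak g$ that vanish at $o$ act on $\mathfrak a$ by derivations. By Lemma 6, the bracket of $\mathfrak a$ is therefore an $\mathfrak{so}(T)$-equivariant map $\Lambda^2T\to T$. By Fact 4, either $\mathfrak a\cong\mathfrak{so}(3)$ or $\mathfrak a$ is abelian. In the first case, Fact 3 gives an action of the compact group $SU(2)$ on $\Sigma$ with open orbits. This is impossible, since $\Sigma$ is connected and not compact. So $\mathfrak a$ is abelian. By Fact 2, it is its own centralizer in $\mathfrak g$.

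Next, $\mathfrak a$ is invariant under each permutation $\pi$. If the ideal $\mathfrak a\cap\pi_*\mathfrak a$ were zero, then $\pi_*\mathfrak a$ would commute with $\mathfrak a$ and so lie in $\mathfrak a$, which is absurd. By Lemma 2(a), this ideal therefore has dimension $k$, so $\pi_*\mathfrak a=\mathfrak a$.

Let $Z_a\in\mathfrak a$ be the field with $Z_a(o)=V_a(o)$. These fields commute and form a frame on the simply connected set $\Sigma$. So there is a local diffeomorphism $\chi:\Sigma\to T$ with $\chi(o)=0$ and $Z_a\chi=a$. Define $\beta$ by $[Z_b,V_a]=Z_{\beta(a,b)}$. Then $Z_b(V_a\chi)=\beta(a,b)$, and so
$$V_a\chi=a+\beta(a,\chi).$$
The bilinear map $\beta$ is $S_m$-equivariant. By Fact 4, $\beta(a,b)=s\,\Pi\big((a_rb_r)_r\big)$ for some scalar $s$. Here $s\ne0$, because $\mathfrak g$ is not abelian.

Take $a=\Pi\mathbf e_1$, so that $\beta(a,b)=s(b_1a-b/m)$. Along the flow of $V_a$ through $o$ we have $\chi=\tau a$, where
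$$\dot\tau=1+s(1-2/m)\tau,\qquad\tau(0)=0.$$
This flow is complete and $m\ge3$, so at some positive or negative time it reaches $s\tau=m$. Choose $0\ne b\in T$ with $b_1=0$. At that point $V_b\chi=b-s\tau b/m=0$. Thus $V_b$ vanishes there, contrary to Assumption 1(3). ∎

**Proof of Lemma 4.** For equal rules and routes, the identity isomorphism or the diagonal orbit shows that $1$ is resonant. Now suppose that $t<t'$ are both resonant for a pair $(i,j)$. Put $\mu=t'/t>1$ and write $V=V^i$.

*Finite dimension.* Composing one isomorphism with the inverse of the other gives an automorphism of $\mathfrak g_i$ that sends each $V_a$ to $\mu V_a$. Nonzero brackets of length $n$ are eigenvectors with eigenvalue $\mu^n$, so all sufficiently long brackets vanish. Then $\mathfrak g_i$ is nilpotent and has a nonzero center. This contradicts Lemma 3.

*Infinite dimension.* Let $O$ and $O'$ be the two orbits. Each projects onto both factors, since the flows are complete and each population alone can be moved anywhere. Call $p$ a *partner* of $p'$ if $(p,q)\in O$ and $(p',q)\in O'$ for some $q$. Every point has a partner. If $p'$ follows $\dot p'=V_{c(\cdot)}(p')$ with $c$ piecewise constant, and $p$ follows $\dot p=V_{c(\cdot)/\mu}(p)$, then $p$ remains a partner of $p'$.

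Define a continuous function
$$\kappa(p)=\max\big\{\|c\|:\ [V_a,V_b](p)=V_c(p),\ \|a\|=\|b\|=1\big\}.$$
If $p$ is a partner of $p'$, the two orbits give a local diffeomorphism that takes $p$ to $p'$ and every $V_a$ to $\mu V_a$. Comparing brackets gives $\kappa(p)=\mu\,\kappa(p')$.

Since $\mathfrak g_i$ is not abelian, some $p_0$ has $\kappa(p_0)>0$. Let $p_1$ be a partner of $p_0$. Move $p_0$ to $p_1$ by a piecewise constant control with $\int\|c\|=L$. Meanwhile the partner moves from $p_1$ to a point $p_2$, by a control of total size $L/\mu$. Follow it to $p_2$ with that control, and repeat.

This produces points $p_n$, each a partner of the previous one. All are reached from $p_0$ by controls of total size at most $L/(1-1/\mu)$. By Assumption 1(4), they lie in a compact set. But $\kappa(p_n)=\mu^n\kappa(p_0)\to\infty$, a contradiction. ∎

**Proof of Lemma 5.** First replace each pair $(e,t)$ by the time-$t$ flow of $Y_e$. For a word $I$ of length $j$, let $C_I(t_1,\dots,t_j)$ be the resulting map. It is the identity whenever some $t_l=0$. By Hadamard's lemma,
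$$C_I(t)(z)=z+t_1\cdots t_j\,G_I(t,z)$$
with $G_I$ smooth. The classical formula for commutators of flows states that $G_I(0,z)=Y_I(z)$; see, for example, [FR15].

Substituting $t=(\theta_I\delta^{r-j+1},\delta,\dots,\delta)$ gives $z+\delta^r\theta_IY_I(z)+O(\delta^{r+1})$. The error bound also holds for first derivatives in $(z,\theta)$. Composing over all words, and using $\delta^{2r}\le\delta^{r+1}$, gives $z+\delta^rB(z)\theta+O(\delta^{r+1})$ in the same sense.

The actual play of $(e,t)$ consists of $n$ iterations of a smooth map of the form $z\mapsto z+(t/n)Y_e(z)+O(t^2/n^2)$. Apply the standard error bound for consistent one-step schemes to the equation $\dot z=tY_e(z)$ on $[0,1]$, together with its variational equations. It shows that the iterate differs from the flow by $O(1/n)$, as do its first derivatives in $(z,t)$. Since $1/n\le\delta^{r+1}$ and the number of pairs is fixed, the expansion holds for the actual loop. Each pair moves the state by $O(\delta)$, which gives the excursion bound. ∎
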